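# Quadratic 0-1 Programming with Signed Benefits: A Dichotomy for Planar Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study quadratic 0-1 programs with knapsack constraints in which a pair of items may carry either a benefit or a penalty, and the interacting pairs form a planar graph. On the class of all planar signed graphs the problem is NP-hard. We prove that on *every other* minor-closed class of planar signed graphs it can be solved exactly in quasi-polynomial time, for polynomially bounded weights and polylogarithmically many constraints.

The governing parameter is the side $\tau$ of the largest grid minor in which every edge is available with both signs. Our algorithm is deterministic and takes time $2^{\tau\cdot\mathrm{polylog}\,n}$. Under the Exponential Time Hypothesis this exponent is optimal up to the polylogarithmic factor. For arbitrary weights we obtain approximation schemes whose running time is quasi-polynomial in $n/\epsilon$ when $\tau$ is bounded.

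## 1 Introduction

Let $G=(V,E)$ be a simple graph on $n\ge2$ items. We consider the program

$$
\begin{aligned}
\max\quad &\sum_{v\in V}c_vx_v+\sum_{uv\in E}b_{uv}x_ux_v\\
\text{subject to}\quad &a_i^Tx\le W_i,\qquad i=1,\dots,p,\\
&x\in\{0,1\}^V.
\end{aligned}\tag{P}
$$

All data are integers, the weights $a_{iv}$ are non-negative, and the budgets $W_i$ are positive. The benefits $c_v$ and $b_{uv}$ may have either sign.

Kapoor and Kaul [9] call the case $p=1$ the *Graph Knapsack Problem* (GKP). They introduced it to model the selection of transportation projects, where two projects may reinforce each other or compete. Their approximation algorithm, however, requires non-negative benefits. For GKP they announce an algorithm for graphs of bounded treewidth. This leaves the question of which patterns of benefits and penalties can be handled once the treewidth is large. We answer it for minor-closed classes of planar patterns.

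With non-negative benefits, GKP is the *Quadratic Knapsack Problem* (QKP). Taylor [18] gives an $O(n^{2/5+\epsilon})$-approximation on general graphs. Rader and Woeginger [16] give an FPTAS on series-parallel graphs. Pferschy and Schauer [14] give an FPTAS for bounded treewidth and a PTAS on planar and minor-free graphs. For the special case of the dense $k$-subgraph problem on planar graphs, Bentert, Fomin and Golovach [2] give an exact algorithm with running time $2^{\tilde O(\sqrt k)}n^{2.49}$.

Penalties change the problem. With arbitrary signs and weights there is no constant-factor approximation unless P = NP [16]. Large penalties encode the *Knapsack Problem with Conflict Graph* (KPCG), which has an FPTAS for bounded treewidth [13]. Even with $p=0$ they encode independent set, which is NP-hard on planar graphs [8].

More is known when there are no constraints. If every cycle has an even number of penalties, complementing variables turns the problem into a minimum cut [15]. Maximum weight independent set is polynomial for graphs with boundedly many disjoint odd cycles [7], and for graphs that decompose into such pieces [4]. These results do not cover knapsack constraints. Nor do they cover all classes of planar graphs that exclude a planar odd minor.

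### 1.1 Our Results and an Outline

Give each edge $uv$ the sign $\sigma(uv)$ of $b_{uv}$. A cycle is *negative* if it has an odd number of negative edges. Replacing $x_v$ by $1-x_v$ reverses the signs of the edges at $v$, an operation called *switching*. A *minor* of a signed graph is obtained by deleting vertices and edges, switching, and contracting positive edges. Minors may have loops and parallel edges.

The *doubled $t$-grid* is the $t\times t$ grid with each edge replaced by one positive and one negative edge. Let $\tau=\tau(G)\ge1$ be the largest $t$ for which the doubled $t$-grid is a minor of $G$. All running times below omit a factor polynomial in the input length. Logarithms are to base 2.

**Theorem 1.1.** *Let $G$ be planar and let $U=\prod_{i=1}^p(1+2\sum_v a_{iv})$. Then (P) can be solved exactly by a deterministic algorithm in time*
$$2^{O(\tau\log^6n+\log^{12}(nU))}.$$

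**Theorem 1.2.** *Let $\mathcal C$ be a minor-closed class of planar signed graphs.*

1. *If $\mathcal C$ omits at least one planar signed graph, then (P) is solvable on $\mathcal C$ in quasi-polynomial time, for polynomially bounded weights and $p\le\mathrm{polylog}\,n$.*
2. *Otherwise (P) is NP-hard on $\mathcal C$, even with $p=0$ and all benefits in $\{-1,1\}$. Under the Exponential Time Hypothesis (ETH), it has no algorithm with running time $2^{o(\tau)+\mathrm{polylog}\,n}$.*

**Theorem 1.3.** *Let $G$ be planar, let the weights be arbitrary, and let $0<\epsilon<1$ and $p\ge1$. In time $2^{O(\tau\log^6n+(p\log(n/\epsilon))^{12})}$ we can find:*

1. *a solution of benefit at least $OPT$ with $a_i^Tx\le(1+\epsilon)W_i$ for all $i$;*
2. *if $p=1$ and all $c_v\ge0$, a feasible solution of benefit at least $(1-\epsilon)OPT$.*

The parameter $\tau$ is at most the treewidth plus one. It is also at most $\sqrt{2\nu+1}$, where $\nu$ is the largest number of vertex-disjoint negative cycles, because the doubled $t$-grid has $\lfloor t^2/2\rfloor$ disjoint negative 2-cycles. It can be bounded when both of these are large. An example is a cylindrical grid whose only negative faces are its two ends. We note three consequences.

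- A planar instance with $k\ge1$ penalties, polynomial weights and fixed $p$ is solvable in time $2^{\sqrt k\,\mathrm{polylog}\,n}$. Guessing the endpoints of the penalties would cost $2^{\Theta(k)}$.
- Odd minors are the minors between all-negative signed graphs. So, for every planar graph $M$, maximum weight independent set is solvable in quasi-polynomial time on planar graphs with no odd $M$-minor. To our knowledge this is new even without a budget.
- KPCG on those graphs, and QKP on all planar graphs, have approximation schemes running in time quasi-polynomial in $n/\epsilon$.

The proof grows a spanning forest such that, along each path to a root, the optimal solution is one of quasi-polynomially many known patterns. There are two main tools.

1. **An exchange argument.** A polylogarithmic number of guessed bits eliminates local disagreements between candidate solutions in many regions at once. We use the disambiguation method of Alon, Hanneke, Holzman and Moran [1] for partial concept classes.
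2. **A topological lemma.** After this pruning, every vertex of a region has a path to the boundary along which the candidates show few patterns.

We also use several known ideas: path aggregation [3], the removal of independent sets of low-degree cells [10], tree decompositions built from a spanning tree and its dual [6], the related Voronoi separators of [11], and the treatment of planar cuts as dual curves [12]. We have not tried to optimize the powers of the logarithms.

Section 2 simplifies the problem and gives a dynamic program. Section 3 develops the two tools. Section 4 describes and analyzes the algorithm. The appendix proves the form of path aggregation that we need.

## 2 Preliminaries

### 2.1 Preliminaries-A

We solve a vector version of (P). Let $f=(f_0,\dots,f_p)$, where
$$f_l(x)=\sum_v c^l_vx_v+\sum_{uv\in E}b^l_{uv}x_ux_v,\qquad \sigma(uv)\,b^l_{uv}\ge0,$$
and all coefficients are integers. Let $\|f_l\|$ be the sum of the absolute values of the coefficients of $f_l$, and put
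$$U=\prod_{l=1}^p(2\|f_l\|+1).$$
The size of $f_0$ does not enter $U$. Vectors are compared coordinatewise. Call $x$ *efficient* if no $x'$ has $f(x')\ge f(x)$ and $f(x')\ne f(x)$.

Number the items and replace $f_0$ by $2^nf_0+\sum_{j=1}^n2^{j-1}x_j$. This makes $f_0$ injective. Every originally efficient value vector is still attained by an efficient solution.

Throughout the analysis, $X$ is a fixed but unknown efficient solution. Thus
$$\text{no }x\ne X\text{ satisfies }f(x)\ge f(X).\tag{1}$$
A list of assignments to a set of variables is *valid* if it contains the restriction of $X$. Our goal is a valid list for $V$.

Let $B\subseteq A\subseteq V$, where $B$ contains every vertex of $A$ with a neighbor outside $A$. To *thin* a list of assignments to $A$ with respect to $B$, evaluate $f$ on $G[A]$. For each restriction to $B$ and each value of $(f_1,\dots,f_p)$, keep only the assignment with the largest $f_0$.

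**Claim 2.1.** *Thinning preserves validity and leaves at most $U$ assignments for each restriction to $B$.*

*Proof.* If $X|_A$ were discarded in favor of another assignment, substituting that assignment into $X$ would contradict (1). The count follows from the definition of $U$. ∎

**Reduction to a block.** Root each component of $G$ at a vertex. Let $G_v$ consist of $v$ and the vertices that $v$ separates from the root. For a root, $G_v$ is its whole component. Working upward through the blocks, we compute for each $v$ a valid list $D_v$ of at most $2U$ assignments to $G_v$.

Let $K$ be a block and let $r$ be its vertex nearest the root. It suffices to compute a valid list for $\{r\}\cup\bigcup_{v\in K-r}G_v$, given the lists $D_v$ for $v\in K-r$. The lists of blocks with a common top vertex can then be merged one at a time, thinning after each merge. Components are merged in the same way, and bridges are immediate. So we fix a 2-connected plane block $K$, and we reset $G_r=\{r\}$ and $D_r=\{0,1\}$.

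**The triangulation.** Put a new *face vertex* in each face of $K$ and join it to all vertices of that face. The result is a simple triangulation $H$ with $N\le3n$ vertices. We call its faces *triangles*. They are the vertices of the cubic dual graph $H^*$.

The *terminals* are $r$ and the face vertices of faces bounded by negative cycles. Give signs to the new edges so that all triangles around each non-terminal face vertex are positive. This is possible because the boundary of its face is positive. The remaining new edges receive arbitrary signs.

A *state* of a set $R\subseteq V(H)$ chooses a member of $D_v$ for every $v\in R\cap V(K)$. This gives each such $v$ a bit. Face vertices always have bit 0. The vector of bits is the *pattern* of the state. Since $X$ determines a state of every set, we can speak of valid lists of states and of patterns.

A pattern $y$ *cuts* a positive edge $uv$ if $y_u\ne y_v$, and it cuts a negative edge $uv$ if $y_u=y_v$. A triangle with no terminal corner is positive, so it has zero or two cut edges. We write $\partial R$ for the set of vertices of $R$ with an $H$-neighbor outside $R$.

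### 2.2 Preliminaries-B

We use the following standard results.

**Theorem 2.1** (Robertson, Seymour and Thomas [17]). *A planar graph with no $t\times t$ grid minor has treewidth at most $6t-5$.*

A tree decomposition of width $O(w)$ of a graph of treewidth $w$ can be found in time $2^{O(w)}$ times a polynomial [5]. The even subgraphs of $H^*$ are exactly the duals of the edge cuts of $H$. For $t\ge3$, the $t\times t$ grid has a unique embedding in the sphere.

Let $F$ be a rooted spanning forest of $H$ in which $r$ is a root. Let $P_v$ be the path from $v$ to its root. Let $T_v$ consist of $v$ and its descendants. Let $\Gamma_F$ be $H^*$ with the duals of the edges of $F$ deleted. It is connected, and it is the plane dual of $H/F$.

**Claim 2.2.** *The triangles with a corner in $T_v$ induce a connected subgraph of $\Gamma_F$.*

*Proof.* A closed curve running closely around the subtree $T_v$ visits exactly these triangles. The only edge of $F$ it can cross is the parent edge of $v$, and it crosses that edge at most once. ∎

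**Lemma 2.1.** *Let $\Phi$ be a set of triangles, with set of corners $V(\Phi)$, and let $k\ge1$. Suppose that at most $k$ edges of $\Gamma_F$ leave $\Phi$ and that $\Gamma_F[\Phi]$ has treewidth at most $k$. Suppose that for each $v\in V(\Phi)$ we have a list of at most $Q$ patterns on $P_v$.*

*Then in time $(2Q)^{O(k)}(NU)^{O(1)}$ we can compute a list of at most $2Q^{2k}U$ states of $V(\Phi)$. It is valid if the given lists are valid.*

*Proof.* The edges of $H$ that lie on exactly one triangle of $\Phi$ form an even subgraph $E_\Phi$. At most $k$ of them are outside $F$. Let $B$ consist of $r$ and the root paths of the ends of these at most $k$ edges. Then $B$ is closed under taking ancestors.

Every end of an edge of $E_\Phi$ lies in $B$. Indeed, suppose the parent edge of $w$ is in $E_\Phi$. An even number of edges of $E_\Phi$ leave $T_w$, so one of them is a non-forest edge. Hence $w$ and its parent are in $B$.

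It follows that all triangles at a vertex of $V(\Phi)\setminus B$ belong to $\Phi$. If $v\notin B$, then $T_v$ is connected and avoids $B$. Therefore, if $T_v$ meets $V(\Phi)$, all triangles with a corner in $T_v$ belong to $\Phi$.

Take a tree decomposition of $\Gamma_F[\Phi]$ of width $O(k)$. Replace each bag by $B$ together with the root paths of the corners of its triangles. By the last paragraph and Claim 2.2, this is a tree decomposition of $H[V(\Phi)\cup B]$. Only vertices of $B$ have neighbors outside this graph.

Each bag is a union of $O(k)$ root paths, so the given lists supply $(2Q)^{O(k)}$ patterns for it. Run the usual dynamic program, allowing only these patterns. Attach $G_v$, using the members of $D_v$ with the correct bit, when $v$ is forgotten. For $v\in B$, do this at the end, one vertex at a time. Thin after every step with respect to the current bag. By Claim 2.1, the restriction of $X$ is never lost. The last thinning is with respect to $B$, which has at most $2Q^{2k}$ allowed patterns. ∎

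## 3 An Exchange Approach

Call a list $\mathcal F$ of states of $R$ *reduced* if it has the following property:

> If $Y,Z\in\mathcal F$ have different bits at $v$, then $H[R]$ contains a path from $v$ to $\partial R$ none of whose edges is cut by $Y$ or by $Z$.

We first show how to obtain reduced lists, and then how to use them.

### 3.1 Reducing the Lists

**Lemma 3.1.** *Let $R_1,\dots,R_m$ be disjoint sets with no terminals. Let $\mathcal L_i$ be a list of states of $R_i$, and let $\Lambda$ be the total size of these lists. In time $2^{O(\log(2U)\log^2(N\Lambda))}$ we can generate a collection of tuples $(\mathcal F_1,\dots,\mathcal F_m)$ of reduced sublists. If every $\mathcal L_i$ is valid, then in at least one tuple every $\mathcal F_i$ is valid.*

*Proof.* For $Y,Z\in\mathcal L_i$, consider the graph formed by the vertices at which their bits differ and the edges between such vertices that $Y$ does not cut. These edges are not cut by $Z$ either. A *conflict* is a tuple $e=(i,Y,Z,C)$ in which $C$ is a component of this graph disjoint from $\partial R_i$. Lists with no conflicts are reduced. The number $M$ of conflicts is at most $N\Lambda^2$.

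**The exchange.** Let $Y^C$ and $Z^C$ be obtained by exchanging the choices of $Y$ and $Z$ on $C$. All neighbors of $C$ are in $R_i$, so the vector
$$g_e=f(Y)-f(Y^C)$$
does not depend on the variables outside the state. We claim that
$$f(Z^C)-f(Z)\ge g_e.\tag{2}$$

Consider $f(Y^C)+f(Z^C)-f(Y)-f(Z)$. Terms inside $\bigcup_{v\in C}G_v$ cancel. An edge $uv$ of $K$ with $u\in C$ and $v\notin C$ contributes
$$-b^l_{uv}(y_u-z_u)(y_v-z_v)$$
to coordinate $l$. This is zero if $y_v=z_v$. Otherwise $Y$ cuts $uv$, because $C$ is a component, and the contribution is $|b^l_{uv}|$. This proves (2).

**Admissible signs.** Let $\omega$ be a partial map from conflicts to $\{-1,+1\}$. For $e=(i,Y,Z,C)$, we read $\omega(e)=-1$ as asserting $X|_{R_i}=Y$, and $\omega(e)=+1$ as asserting $X|_{R_i}=Z$. Call $\omega$ *admissible* if:

- (i) all its assertions about the same $R_i$ name the same state;
- (ii) no nonempty set $E'$ of conflicts in its domain, belonging to distinct sets $R_i$, has $\sum_{e\in E'}\omega(e)g_e\ge0$.

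Restrictions of admissible maps are admissible.

Let $\omega_X$ consist of all true assertions. It is admissible. Indeed, if (ii) failed, we could apply the corresponding exchanges to $X$ simultaneously. They affect disjoint sets of terms, so by (2) the result would contradict (1).

A set $E'$ of conflicts outside the domain of $\omega$ is *shattered over $\omega$* if every extension of $\omega$ to $E'$ is admissible. We claim that $|E'|\le d:=\lfloor\log U\rfloor$.

By (i), $E'$ contains at most one conflict from each $R_i$. So the sums of $g_e$ over subsets of $E'$ take at most $U$ values in coordinates $1,\dots,p$. If $2^{|E'|}>U$, two different subsets give the same value. Their difference is a nonempty signed sum that vanishes in these coordinates. After negating it if necessary, its coordinate 0 is non-negative. This contradicts (ii).

**Completing the signs.** We now use the halving argument of [1]. Order the conflicts as $e_1,\dots,e_M$. For $\omega$ with domain in $\{e_1,\dots,e_{j-1}\}$, let $s_j(\omega)$ count the subsets of $\{e_j,\dots,e_M\}$ shattered over $\omega$. Let $\omega^\pm$ be the two extensions of $\omega$ to $e_j$. Then
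$$s_1(\emptyset)\le(M+1)^d,\qquad s_{j+1}(\omega)\le s_j(\omega),\qquad s_{j+1}(\omega^+)+s_{j+1}(\omega^-)\le s_j(\omega).$$
For the last inequality, a set counted by either term on the left is counted on the right. A set counted by both is also counted on the right with $e_j$ added.

Enumerate all sets of at most $d\log(M+1)$ *exceptions* among the conflicts. For each such set, scan the conflicts, starting with $\omega=\emptyset$. At $e_j$, predict the sign whose extension has the larger value of $s_{j+1}$, breaking ties in a fixed way. If $e_j$ is not an exception, output the prediction and leave $\omega$ unchanged. If it is an exception, output the opposite sign and add that assertion to $\omega$.

Consider the scan that makes an exception exactly when $\omega_X(e_j)$ is defined and differs from the prediction. In this scan $\omega\subseteq\omega_X$, so the count stays at least 1. Each exception at least halves it. Hence this scan is among those enumerated, and its output extends $\omega_X$.

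After a scan, for each conflict $(i,Y,Z,C)$, delete $Y$ from $\mathcal L_i$ if the output is $+1$, and delete $Z$ otherwise. No conflict survives. If the output extends $\omega_X$, no restriction of $X$ is deleted.

The counts $s_j$ can be computed by brute force. They involve at most $(M+1)^d$ sets, and maps with at most $d\log(M+1)+d+1$ assertions. This gives the time bound. ∎

### 3.2 Paths with Few Patterns

**Lemma 3.2.** *Suppose that $R$ has no terminals, $H[R]$ is connected, and $H-R$ has $h\le24$ components. Let $\mathcal F$ be a nonempty reduced list of states of $R$. For every $v\in R$ we can find, in time polynomial in $N|\mathcal F|$, a path in $H[R]$ from $v$ to $\partial R$ on which $\mathcal F$ has only $2^{O(\log^3N)}$ different patterns.*

The vertices of $H$ are the faces of $H^*$. Let $\Delta$ be the union of the closed faces corresponding to $R$. Since $H^*$ is cubic, $\Delta$ is a sphere with $h\ge1$ holes, one for each component of $H-R$.

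Call a dual edge *inner* if both ends of its primal edge are in $R$. Call a triangle *inner* if all its corners are in $R$. A triangle that has corners both in and outside $R$ lies on $\partial\Delta$ and is incident with at most one inner edge.

For $Y\in\mathcal F$, let $I(Y)$ consist of the duals of the edges of $H[R]$ cut by $Y$. Every inner triangle has degree zero or two in $I(Y)$. Thus $I(Y)$ is a vertex-disjoint union of cycles and of paths with both ends on $\partial\Delta$. We call these paths the *chords* of $Y$.

**Claim 3.1.** *The members of $\mathcal F$ have at most $2^{h+3}N^2$ different chords in total.*

*Proof.* Fix a vertex in each component of $H-R$, and fix paths in $H$ from the first of these vertices to the other $h-1$. For an oriented chord of $Y$, record:

- its two ends;
- the bits of $Y$ on the two sides of its first edge;
- the parity of its number of crossings with each fixed path.

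There are fewer than $2N$ triangles, so there are at most $2^{h+3}N^2$ records. Suppose a chord $\alpha$ of $Y$ and a chord $\beta$ of $Z$ have the same record.

Their symmetric difference is an even subgraph, so it is dual to the cut around some set $A\subseteq V(H)$. It uses only inner edges, and the recorded parities agree. We may therefore choose $A\subseteq R\setminus\partial R$.

The chords have the same first edge. The two vertices beside that edge lie in $\partial R$, hence outside $A$, and $Y$ and $Z$ agree on them. Follow the chords while they coincide. Suppose that they enter an inner triangle $uu'w$ across $uu'$, where $u,u'\notin A$ and $Y,Z$ agree on $u,u'$.

If both leave across $uw$, then neither state cuts $u'w$. So $w\notin A$, the states agree at $w$, and we continue.

If $\alpha$ leaves across $uw$ and $\beta$ leaves across $u'w$, then $w\in A$. Also $uw$ is cut by $Y$ but not by $Z$, so the states differ at $w$. Since $\mathcal F$ is reduced, a path from $w$ to $\partial R$ crosses neither chord. This path cannot leave $A$, a contradiction. Hence $\alpha=\beta$. ∎

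**Claim 3.2.** *Let $S$ be a connected subgraph of $H^*$ formed by inner edges, and let $P$ be the set of corners in $R$ of its triangles. Suppose that $S$ meets at most $\kappa$ chords of each member of $\mathcal F$. Then $H[P]$ is connected, and $\mathcal F$ has at most $2^{h+1}(2^{h+3}N^2+1)^\kappa$ patterns on $P$.*

*Proof.* The set $P$ is connected by edges of the triangles in $S$. Any chord crossing one of these edges meets $S$.

Let $Y\in\mathcal F$ have pattern $y$. The union of the cycles of $I(Y)$ is dual to a cut of $H$. Choose $\mu_Y:V(H)\to\mathbb F_2$ that changes value exactly across this cut. It is constant on each component of $H-R$ together with the neighbors of that component. Put $y'=y+\mu_Y$ on $R$. For every edge $uw$ of $H[R]$,
$$y'_u+y'_w=[uw\text{ is negative}]+[uw\text{ crosses a chord of }Y]\pmod 2.$$

Record the chords of $Y$ that meet $S$, the value of $y'$ at one fixed vertex of $P$, and the $h$ values of $\mu_Y$ on the components of $H-R$. If $Y$ and $Z$ have the same record, then $y'=z'$ on $P$.

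Suppose that $y_u\ne z_u$ for some $u\in P$. A path from $u$ to $\partial R$ crosses neither $I(Y)$ nor $I(Z)$. Both $\mu_Y$ and $\mu_Z$ are constant along it, and they agree at its end. So $\mu_Y(u)=\mu_Z(u)$, which gives $y_u=z_u$, a contradiction. Thus the record determines the pattern on $P$, and Claim 3.1 gives the bound. ∎

It remains to reach $\partial\Delta$ while meeting few chords of each state. Let $S$ be a dual path consisting of inner triangles. If an oriented chord meets $S$, its part from its last vertex in $S$ to its end is a *leg* from $S$.

Shrink $S$ to a point. This does not change the topological type of $\Delta$. Disjoint legs ending on the boundary of the same hole then divide the complement of that hole into *sectors*, one between each two consecutive legs.

A *fan* at $S$ consists of three legs $\lambda^-,\lambda,\lambda^+$ on distinct chords of one state. They must end on the same boundary circle, and the two sectors next to $\lambda$ must contain no hole. These two sectors form a disk $\Omega$. The arc of the circle that lies in $\Omega$ is the *base* of the fan.

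**Claim 3.3.** *Given a fan at $S$ and a state $Y\in\mathcal F$, at most four chords of $Y$ avoid $S$ and meet both $\lambda$ and $\lambda^-\cup\lambda^+$.*

*Proof.* Let $Z$ be the state that supplies the fan. Each such chord has a subpath that crosses one of the two sectors, from $\lambda$ to the other leg, and is internally disjoint from the three legs. The ends of this subpath are internal vertices of the legs. This is because it avoids $S$, and the last vertex of a leg has only one inner edge.

Five such chords would give three disjoint subpaths $\rho_1,\rho_2,\rho_3$ across the same sector, in this order. The paths $\rho_1,\rho_3$ and parts of the two legs bound a disk disjoint from $\partial\Delta$. Its boundary lies in $I(Y)\cup I(Z)$, and the interior of $\rho_2$ lies inside it.

The first edge of $\rho_2$ belongs to $I(Y)$. It does not belong to $I(Z)$, because its first vertex already has two edges of $I(Z)$ on $\lambda$. So $Y$ and $Z$ differ at one of the two vertices of $H$ beside this edge. That vertex lies inside the disk, and it cannot reach $\partial R$ without crossing $I(Y)\cup I(Z)$. This contradicts the assumption that $\mathcal F$ is reduced. ∎

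*Proof of Lemma 3.2.* We may assume that $v\notin\partial R$. Let $\pi_0$ be a dual path from a triangle at $v$ to $\partial\Delta$, stopped at its first vertex on $\partial\Delta$. Put
$$k_i=h(2h+1)+9i.$$

At stage $i$ we have a path $\pi_i$ ending on $\partial\Delta$. Let $S_i$ be its shortest initial segment that meets $k_i$ chords of some state $Y_i\in\mathcal F$. If there is none, let $S_i=\pi_i$. The chords of one state are vertex-disjoint, so $S_i$ meets at most $k_i$ chords of *every* state.

If $S_i=\pi_i$, stop. Otherwise we construct a fan at $S_i$ and take its middle leg as $\pi_{i+1}$.

**Case 1: $i=0$.** Take one leg on each of the $k_0$ chords of $Y_0$ that meet $S_0$. Some $2h+1$ of them end on the same circle. At most $h-1$ of the resulting sectors contain a hole. So two consecutive sectors contain none, and they give a fan.

**Case 2: $i\ge1$.** Here $S_i$ lies on the middle leg of a fan at $S_{i-1}$, with disk $\Omega$ and base $J$. Of the $k_i$ chords of $Y_i$ that meet $S_i$, at most $k_{i-1}$ meet $S_{i-1}$. By Claim 3.3, at most four others meet an outer leg of the fan. Hence at least five lie entirely in $\Omega$ and end on $J$.

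Take a leg from $S_i$ on each of these five, with ends $z_1,\dots,z_5$ in order along $J$. The four sectors between consecutive ends lie in $\Omega$, so they contain no hole. One of the arcs $[z_1,z_3]$ and $[z_3,z_5]$ has at most half as many edges as $J$. Use its three legs as the new fan.

A base has between 2 and $3N$ edges, so there are $O(\log N)$ stages. The union of the paths $S_i$ is connected, contains a triangle at $v$, and reaches $\partial\Delta$. It meets at most $\sum_ik_i=O(\log^2N)$ chords of each state. By Claim 3.2, its corners in $R$ contain the required path. ∎

## 4 Deterministic Algorithm

This section proves the following result and then derives the theorems of Section 1.1.

**Theorem 4.1.** *For the vector problem of Section 2.1 on a planar signed graph, a list containing every efficient solution can be computed in time $2^{O(\tau\log^6n+\log^{12}(nU))}$.*

### 4.1 A Forest-Growing Method

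We maintain a rooted spanning forest $F$ of $H$. For each vertex $v$ we also maintain a list of patterns on its root path $P_v$. A tree is *settled* if its root is a terminal. All other trees are *active* and contain no terminals. Initially every vertex is a tree by itself, and its list contains all its possible bits.

To *absorb* an active tree $T$, choose an edge $uu'$ with $u\in T$ and $u'$ settled. Re-root $T$ at $u$, and make $u'$ the parent of $u$. The new root path of $v\in T$ lies in the union of the old paths $P_v$, $P_u$ and $P_{u'}$. We obtain its list from the product of their lists.

While active trees remain, perform the following round.

1. Simultaneously absorb all active trees adjacent to a settled vertex.

2. Extend $F$ to an auxiliary forest $\tilde F$ by joining the settled trees into one spanning tree for each component of the subgraph induced by the settled vertices. A *branch triangle* is a vertex of degree three in the 2-core of $\Gamma_{\tilde F}$. An active tree is a *candidate* if it has no settled neighbor, is adjacent to at most 24 trees, and is incident with at most 24 branch triangles. Using a 6-coloring of the planar adjacency graph of the trees, choose a set $\mathcal I$ of pairwise non-adjacent candidates that contains at least one sixth of them.

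3. Compute a list of states for each $T\in\mathcal I$, as in Lemma 4.2 below. Apply Lemma 3.1 to these lists, and branch over the resulting tuples $(\mathcal F_T)_{T\in\mathcal I}$. Abandon a branch if one of its lists is empty.

4. For each $T\in\mathcal I$, apply Lemma 3.2 to every vertex of $T$, and extend each path by one edge leaving $T$. Use Lemma A.1 to give the vertices of $T$ new parents. Each new root path consists of a part covered by $O(\log N)$ of these paths, followed by the old root path of a vertex in a neighboring tree. Obtain its list from the patterns of $\mathcal F_T$ on the former and the old list of the latter.

5. Repeat Step 1.

Lemma 3.2 applies in Step 4 because each component of $H-T$ contains a tree adjacent to $T$. The neighboring trees are active and are not in $\mathcal I$. So Step 4 removes the trees of $\mathcal I$ and only enlarges the other trees.

When all trees are settled, apply Lemma 2.1 to the set of all triangles. Finally, take the union of the resulting lists over all branches and thin it with respect to $\{r\}$.

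### 4.2 Analyzing the Rounds

**Lemma 4.1.** *A round that starts with $a\ge1$ active trees ends with at most $11a/12$.*

*Proof.* Since $H$ is connected, after Step 1 each component of the settled subgraph contains a tree that was just absorbed. Thus $\tilde F$ has $m\le a$ trees.

The connected plane graph $\Gamma_{\tilde F}$ has $m$ faces and maximum degree three. By Euler's formula it has at most $2m$ branch triangles. Each is incident with at most three trees. So at most $a/4$ trees are incident with more than 24 branch triangles. By planarity, at most $a/4$ trees of $\tilde F$ are adjacent to more than 24 others.

Every other tree that was active at the start is absorbed in Step 1, is a candidate, or has a settled neighbor and is absorbed in Step 5. There are at least $a/2$ such trees, and at least one sixth of them disappear. ∎

**Lemma 4.2.** *Suppose that every active vertex has a list of at most $Q$ patterns. For a candidate $T$, we can compute a list of at most $2Q^{48}U$ states of $T$ in time $(QNU)^{O(1)}$. It is valid if the given lists are valid.*

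*Proof.* Write $\tilde\Gamma=\Gamma_{\tilde F}$. Let $\Phi_0$ be the set of triangles with a corner in $T$. It is connected in $\tilde\Gamma$ by Claim 2.2. Form $\Phi$ by adding each component of $\tilde\Gamma-\Phi_0$ that is a tree attached to $\Phi_0$ by a single edge.

*All corners of $\Phi$ are active.* This is clear for $\Phi_0$. The edges of an added tree and its attaching edge are bridges of $\tilde\Gamma$. A bridge has the same face on both sides, so its primal edge has both ends in one tree of $\tilde F$. Consequently all corners of the added triangles lie in a single tree of $\tilde F$. That tree contains a corner of $\Phi_0$, so it is active. In particular, $\Gamma_F$ and $\tilde\Gamma$ have the same edges at $\Phi$.

*The treewidth of $\tilde\Gamma[\Phi]$ is at most two.* All of $\Phi_0$ lies on the face of $\tilde\Gamma$ that contains $T$. So $\tilde\Gamma[\Phi_0]$ is outerplanar, and we have only added pendant trees.

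*At most 24 edges leave $\Phi$.* Such an edge starts at a triangle $wuu'\in\Phi_0$ and is dual to $uu'$, where $w\in T$ and $u,u'\notin T$. The duals of $wu$ and $wu'$ lie in the even subgraph dual to the cut around $T$. So they belong to the 2-core. The leaving edge also belongs to the 2-core, since otherwise it would attach a pendant tree, which we would have added. Hence $wuu'$ is a branch triangle. Different leaving edges start at different triangles.

Now apply Lemma 2.1 with $k=24$, and restrict the states to $T$. ∎

By Lemma 4.1, there are $O(\log N)$ rounds. Step 4 multiplies the largest list size of an active vertex by at most $2^{O(\log^4N)}$, and no other step increases it. Thus active lists always have size $2^{O(\log^5N)}$.

An absorption step multiplies the largest list size of a settled vertex by at most the square of this bound. Thus settled lists always have size $2^{O(\log^6N)}$. These bounds hold on every branch.

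By Lemmas 3.1 and 4.2, there is a branch on which all lists remain valid.

### 4.3 Analyzing the Width

**Lemma 4.3.** *If every tree of $F$ is settled, then $\Gamma_F$ has treewidth $O(\tau)$.*

*Proof.* A *$k$-grid partition* of a connected graph is a partition into connected *cells*, indexed by $\{1,\dots,k\}^2$, in which cells at adjacent grid positions are joined by an edge. Every grid minor extends to such a partition. We measure distance between cells by the $\ell_\infty$ distance between their indices. In a planar graph, a cell not on the border is adjacent only to cells at distance one. This follows by contracting the cells and using the unique embedding of the grid.

Let $w$ be the treewidth of $\Gamma_F$. We may assume that $w$ exceeds a large constant. By Theorem 2.1, $\Gamma_F$ has a $(k+1)\times(k+1)$ grid minor with $k=\Omega(w)$. By duality, $H/F$ has a $k\times k$ grid minor. Hence $H$ has a $k$-grid partition in which every cell contains a terminal. We turn this partition into a doubled grid in two steps.

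**Step (i): removing the face vertices.** For a connected set $A\subseteq V(H)$, let its *shadow* be the set obtained by replacing each face vertex in $A$ by the boundary of its face. The shadow is connected in $K$. If $A$ is a union of cells not on the border, its shadow lies in cells within distance one of those cells.

Let $k'=\lfloor(k-3)/7\rfloor$. For $1\le i,j\le k'$, let the *junction* $(i,j)$ be the union of the cells within distance two of $(7i,7j)$. Between horizontally consecutive junctions, take the *arm* formed by the cells $(7i+3,7j)$ and $(7i+4,7j)$. Define vertical arms in the same way.

The shadows of the junctions are pairwise disjoint, and so are the shadows of the arms. The shadow of an arm meets no junction shadow other than the two at its ends. Its union with those two is connected.

Thus $K$ has a $k'\times k'$ grid minor in which each branch set contains the shadow of a junction. A junction contains a terminal other than $r$, so its shadow contains a negative cycle. We obtain a $k'$-grid partition of $K$ with a negative cycle inside every cell.

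**Step (ii): obtaining both signs.** Let $t=\lfloor(k'-2)/6\rfloor$. For $1\le i,j\le t$, use the $3\times3$ group of cells centered at $(6i,6j)$ as a *node*. Between consecutive nodes, use the $3\times3$ group centered at $(6i+3,6j)$ or $(6i,6j+3)$ as a *link*. These groups are pairwise disjoint and avoid the border.

Consider a horizontal link. Choose a cycle $C$ passing through its eight outer cells in order. The central cell lies on one side of $C$, and the connected union of all cells outside the link lies on the other. To see this, join the north and south parts of $C$ through the central cell, and join the west and east parts through the outside cells. These two paths are disjoint and their ends alternate on $C$, so they lie on opposite sides.

Let $C'$ be a negative cycle in the central cell. Since $K$ is 2-connected, there are two disjoint paths from $C'$ to $C$. We stop them on first reaching $C$, so they stay inside the link. Together with $C$ and $C'$, they form a 2-connected graph $K'$.

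Join the two neighboring nodes to $C$ by paths through the west and east cells, stopped at their first vertices $u,u'$ on $C$. Before these endpoints, the paths lie on the outer side of $C$ and so avoid $K'$. In $K'$ there are two disjoint paths from $\{u,u'\}$ to $C'$. Extend the two nodes along these paths to distinct vertices of $C'$. The two arcs of $C'$ between these vertices have opposite signs. Treat vertical links in the same way.

Switch so that a spanning tree of each extended node is positive, and contract these trees. Reduce each arc to one edge by switching at its internal vertices and contracting. Switching preserves the signs of cycles, so every link gives one edge of each sign. The result contains the doubled $t$-grid. Therefore $\tau\ge t=\Omega(w)$. ∎

*Proof of Theorem 4.1.* In Step 3, the total size $\Lambda$ of the lists satisfies $\log\Lambda=O(\log^5N+\log U)$. By Lemma 3.1, the number of branches and the work over all $O(\log N)$ rounds are at most
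$$2^{O(\log N\,\log(2U)\,(\log^5N+\log U)^2)}\le2^{O(\log^{12}(nU))}.$$
By Lemmas 2.1 and 4.3, the final dynamic program on each branch takes time $2^{O(\tau\log^6N)}U^{O(1)}$.

One branch gives a valid list, so the thinned union is valid. The reduction in Section 2.1 runs this procedure once per block. The algorithm does not depend on $X$, so its output contains every efficient solution. ∎

### 4.4 Solving and Approximating GKP

*Proof of Theorem 1.1.* Let $f_0$ be the objective of (P), and let $f_i=-a_i^Tx$ for $1\le i\le p$. Some efficient solution is coordinatewise at least as good as an optimum of (P). It is therefore feasible and optimal. Apply Theorem 4.1 and return the best feasible solution in the list. ∎

*Proof of Theorem 1.2.* Every planar signed graph is a minor of a doubled grid. Indeed, subdivide it to make it simple, preserving the sign along each edge, and take a model of the resulting graph in a grid. Use positive edges inside the branch sets and edges of the required signs between them.

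Hence, if $\mathcal C$ omits a planar signed graph, $\tau$ is bounded on $\mathcal C$. The first part follows from Theorem 1.1, since $\log U=O(p\log n)$.

For the second part, the maximum of $\sum_vx_v-\sum_{uv\in E}x_ux_v$ is the independence number of $G$. Computing it on planar graphs is NP-hard [8], and under ETH it cannot be done in time $2^{o(\sqrt n)}$ [5, Chapter 14]. Finally, $\tau\le\sqrt n$. ∎

*Proof of Theorem 1.3.* First delete all items that exceed a budget by themselves. This does not increase $\tau$.

For the first part, replace $a_{iv}$ by $\lfloor a_{iv}n/(\epsilon W_i)\rfloor$ and $W_i$ by $\lfloor n/\epsilon\rfloor$. Every feasible solution remains feasible. Every solution feasible for the new weights exceeds each original budget by at most $\epsilon W_i$. Now $\log U=O(p\log(n/\epsilon))$, and Theorem 1.1 applies.

For the second part, also delete each edge whose two ends together exceed the budget. Let $\beta\le OPT$ be the largest benefit of a feasible set of at most two items. Since all $c_v\ge0$, every remaining coefficient is at most $\beta$. If $\beta=0$, return the empty set.

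By planarity, the objective has at most $4n$ terms. Raise every coefficient below $-4n\beta$ to $-4n\beta$. A set containing such an edge has non-positive benefit both before and after this change. Then round all coefficients down to multiples of $\epsilon\beta/(4n)$.

Let $f_1$ be the rounded objective, measured in these units, and let $f_0=-a_1^Tx$. The sign condition of Section 2.1 holds, and $\|f_1\|=O(n^3/\epsilon)$. By Theorem 4.1, we find a feasible solution whose rounded benefit is at least
$$OPT-\epsilon\beta\ge(1-\epsilon)OPT>0.$$
It contains no edge whose coefficient was raised. So its true benefit is at least its rounded benefit. ∎

## References

1. N. Alon, S. Hanneke, R. Holzman, and S. Moran. A theory of PAC learnability of partial concept classes. In *FOCS*, 2021. arXiv:2107.08444.
2. M. Bentert, F. V. Fomin, and P. A. Golovach. A framework for parameterized subexponential-subcubic-time algorithms for weighted problems in planar graphs. arXiv:2604.00891, 2026.
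3. D. Q. Chen, D. Hathcock, D. E. Hershkowitz, and R. Ravi. The Steiner path aggregation problem. arXiv:2510.01392, 2025.
4. M. Choi, M. Gorsky, G. Kim, C. McFarland, and S. Wiederrecht. Odd-cycle-packing-treewidth: On the maximum independent set problem in odd-minor-free graph classes. Preprint, 2025.
5. M. Cygan, F. V. Fomin, Ł. Kowalik, D. Lokshtanov, D. Marx, M. Pilipczuk, M. Pilipczuk, and S. Saurabh. *Parameterized Algorithms*. Springer, 2015.
6. D. Eppstein. Subgraph isomorphism in planar graphs and related problems. *J. Graph Algorithms Appl.*, 3(3):1–27, 1999.
7. S. Fiorini, G. Joret, S. Weltge, and Y. Yuditsky. Integer programs with bounded subdeterminants and two nonzeros per row. In *FOCS*, 2021.
8. M. R. Garey, D. S. Johnson, and L. Stockmeyer. Some simplified NP-complete graph problems. *Theoret. Comput. Sci.*, 1:237–267, 1976.
9. S. Kapoor and H. Kaul. Approximating quadratic 0-1 programming via SOCP. arXiv preprint, 2013.
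10. D. Kirkpatrick. Optimal search in planar subdivisions. *SIAM J. Comput.*, 12(1):28–35, 1983.
11. D. Marx and M. Pilipczuk. Optimal parameterized algorithms for planar facility location problems using Voronoi diagrams. In *ESA*, 2015.
12. J. K. Park and C. A. Phillips. Finding minimum-quotient cuts in planar graphs. In *STOC*, 1993.
13. U. Pferschy and J. Schauer. The knapsack problem with conflict graphs. *J. Graph Algorithms Appl.*, 13(2):233–249, 2009.
14. U. Pferschy and J. Schauer. Approximation of the quadratic knapsack problem. *INFORMS J. Comput.*, 28(2):308–318, 2016.
15. J.-C. Picard and H. D. Ratliff. Minimum cuts and related problems. *Networks*, 5:357–370, 1975.
16. D. J. Rader Jr. and G. J. Woeginger. The quadratic 0-1 knapsack problem with series-parallel support. *Oper. Res. Lett.*, 30(3):159–166, 2002.
17. N. Robertson, P. Seymour, and R. Thomas. Quickly excluding a planar graph. *J. Combin. Theory Ser. B*, 62:323–348, 1994.
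18. R. Taylor. Approximation of the quadratic knapsack problem. arXiv:1509.01866, 2015.

## 5 Appendix

The following lemma is a form of the path aggregation theorem of Chen, Hathcock, Hershkowitz and Ravi [3]. We include a proof along their lines.

**Lemma A.1.** *Suppose that each $v\in R$ has a simple path $Q_v$ that starts at $v$ and ends at its only vertex outside $R$. In polynomial time we can give each vertex of $R$ an adjacent parent with the following property. Following parents from any vertex leads out of $R$, and the vertices visited in $R$ are covered by $O(\log(|R|+1))$ of the given paths.*

*Proof.* We maintain a set of *live* vertices and, for each live $v$, a prefix of $Q_v$ inside $R$. The prefixes of live vertices are pairwise disjoint. Initially every vertex is live and is its own prefix.

In each phase, extend the prefixes one vertex at a time until none can be extended inside $R$ while keeping them disjoint. For each live $v$, the next vertex of $Q_v$ now lies outside $R$ or on the prefix of another live vertex $u$. In the second case, draw an arc from $v$ to $u$.

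This digraph has no loops and has out-degree at most one, so its underlying graph is 3-colorable. Retire a largest color class. Every retired vertex then points outside $R$ or to a vertex that remains live. At least one third of the live vertices retire in each phase, so there are $O(\log(|R|+1))$ phases.

The *level* of $x\in R$ is the last phase in which $x$ lies on a live prefix. Let the parent of $x$ be the next vertex on the path to which that prefix belongs. The owner of the prefix retires in that phase, since otherwise $x$ would have a higher level.

The parent of $x$ therefore lies outside $R$, has a higher level, or lies further along the same prefix at the same level. So following parents leads out of $R$ and uses at most one of the given paths at each level. ∎
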